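# Petri Net Reachability Orders: Unavoidable Grids and the Decidability Border for Existential Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darondeau, Demri, Meyer and Morvan showed that existential sentences about the one-step relation of a Petri net are decidable, and asked whether the same holds for the reachability relation. For equality-free sentences over reachability alone, evaluated on the reachable markings, we find the exact border: five existential quantifiers are decidable, and a fixed sentence with six is not. A fixed sentence with eighteen remains undecidable when the reachability set is a given semilinear set, and also on the set of all markings. Decidability rests on a grid theorem: if reachability between reachable markings is not semilinear, then every finite poset of dimension at most two occurs in it. No other finite poset is unavoidable.

## 1. Introduction

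*Logics on reachability graphs.* Reachability in Petri nets is decidable [May84], while inclusion between reachability sets is not [Hac76]. Darondeau, Demri, Meyer and Morvan [DDMM12] placed many first-order languages on one side or the other of this divide. Their formulae see only the unlabelled graph of markings. They proved undecidability for FO(→) and for FO(→\*), using quantifier alternation, and decidability for the existential fragment of FO(→, =).

Their Open problem 3 asks whether the existential fragment stays decidable with the predicate →\*. Open problems 4 and 5 ask about FO(→\*) on the set of all markings, and on nets with a semilinear reachability set.

*Motivations.* An existential sentence over →\* asks whether a finite pattern occurs in the reachability preorder. Being total, having width at most k, and being an interval order are all defined by forbidding such a pattern. The difficulty lies in the negated atoms.

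Some forms of negation are known to be tractable. One can decide whether a reachability set is semilinear, and whether it contains a given semilinear set [Hau90, Ler13, GRE23]. Jančar and Leroux [JL] decide whether every marking reachable from one semilinear set can reach another. They also observe that this becomes undecidable when the target is the reachability set of a second net. We know of no earlier result that settles general patterns within one net.

*Contributions.* Sentences of FO(→\*) have no equality, and an existential sentence with n variables has the form ∃x₁…∃xₙ ψ with ψ quantifier-free. We prove the following.

- On reachable markings, a fixed existential sentence with **six** variables is undecidable (Theorem 3.4). Existential sentences with at most **five** variables are decidable (Theorem 4.7).
- A fixed existential sentence with eighteen variables is undecidable for nets given with their semilinear reachability set, and also on the set of all markings (Theorem 3.7). Thus Open problems 3, 4 and 5 all have negative answers, already for existential sentences.
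- If some finite poset of dimension at most two does not occur among the reachable markings, then the reachability set and the reachability relation on it are effectively semilinear (Theorem 4.1 and Corollary 4.6). Excluding any other finite poset does not suffice.
- Restrict model checking to nets whose reachable markings exhibit only posets from a class 𝒞. Then full FO(→\*) is decidable if and only if 𝒞 omits some finite poset of dimension at most two (Theorem 4.8).

The number five comes from order theory: the smallest posets of dimension three have six elements.

The lower bounds refine the weak computation of polynomials due to Rabin and Hack [Hac76]. The new point is to control the order formed by all intermediate markings. The grid theorem establishes flatness in the sense of Leroux and Sutre [LS05]. Leroux [Ler13] derives flatness from semilinearity, whereas we derive both from a condition on the unlabelled order. Our induction moves bounded counters into the states and isolates transitions used boundedly often, as in Kosaraju's decomposition [Kos82].

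*Outline.* Section 2 fixes notation. Section 3 contains the undecidability results. Section 4 proves the grid theorem and derives the matching decision procedures.

## 2. Preliminaries

### 2.1. Petri nets with states

A *net* with d counters has a finite set Q of states and a finite set T of transitions (p, a, b, p′), where p, p′ ∈ Q and a, b ∈ ℕᵈ. Such a transition has *effect* b − a and yields the steps p(z + a) → p′(z + b) for z ∈ ℕᵈ. A Petri net is a net with one state. Conversely, giving each state a control place turns a net into a Petri net with the same graph of reachable configurations.

We write x ≼ y for x →\* y, and Reach(N) for the set of configurations reachable from the initial one. A set is *closed* if it contains all successors of its elements. For x = p(z) we put x + v = p(z + v).

*Paths* and *cycles* are taken in the control graph, and Δ denotes their effect. Every path can be fired from all large enough vectors. Every run can be translated by any v ≥ 0. It can be translated by a given v ∈ ℤᵈ if its counters stay above a bound depending only on v and the net. We write **1** for the all-ones vector.

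**Theorem 2.1** [May84]. *Given a net and configurations x and y, it is decidable whether x ≼ y.*

### 2.2. Semilinear sets and polynomials

The semilinear sets are exactly those definable in Presburger arithmetic [GS66]. A *bounded language* has the form L = σ₁\* ⋯ σₛ\* with σᵢ ∈ T\*. We write x →_L y if some word of L labels a run from x to y. This relation is effectively semilinear, because a power of a cycle can be fired exactly when its first and last iterations can.

Our reductions start from the following form of Matiyasevich's theorem [Mat93]. It is obtained from an equation D = 0 by writing 1 − D² = G − F.

**Theorem 2.2.** *It is Σ₁-complete to decide, given nonzero polynomials F, G ∈ ℕ[X₁,…,Xᵣ], whether G(n) > F(n) for some n ∈ ℕʳ.*

We may assume that every variable occurs in F or G.

### 2.3. Posets and first-order sentences

A finite poset P *occurs* in a set Z of configurations if there is a map f : P → Z with i ≤ j ⇔ f(i) ≼ f(j).

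We call P *two-dimensional* if it has dimension at most two, that is, if it embeds in ℚ² with the product order. A two-dimensional poset with at most k elements embeds in the *grid* Γₖ = {0,…,k−1}². Two-dimensional posets are closed under substituting one for a point of another: make all coordinates distinct and insert a small copy. In particular, they are closed under disjoint union and under adding a least element.

**Theorem 2.3** (Hiraguchi, see [Tro92]). *A poset with n ≥ 4 elements has dimension at most n/2. In particular, posets with at most five elements are two-dimensional.*

A set Z is *two-dimensional* if every finite poset occurring in it is two-dimensional. It is *grid-free* if some Γₖ does not occur in it.

We write Z ⊨ ψ when a sentence ψ of FO(→\*) holds in (Z, ≼). The choices Z = Reach(N) and Z = ℕᵈ correspond to the structures URG(N) and UG(N) of [DDMM12].

## 3. Undecidable Patterns in Reachability Orders

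### 3.1. Weak computation along a chain

A *dial* for the variable Xᵢ is a pair of counters (a, ā). A *turn* moves one token from a to ā or back. A configuration is *valid*, with *parameter* n ∈ ℕʳ, if each dial for Xᵢ holds nᵢ tokens in total.

A dial is *loose* at a state if both turns are loops at that state. Configurations that differ only by turns of loose dials are mutually reachable. We identify them and call the resulting classes *points*.

*Construction.* Every nonzero polynomial is built from 1 by sums and multiplication by variables. Following such an expression, we define a *clock* for the polynomial. A clock has an entry state, an exit state and private dials, all loose at the entry and the exit. Its transitions other than loops are *moves*, and some moves are *ticks*.

- The clock for 1 is a single tick from the entry to the exit.
- For F₁ + F₂, identify the exit of the first clock with the entry of the second. Make the dials of each clock loose throughout the other.
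- For Xⱼ·F₁, add a new entry, a new exit and a state h, and make the old dials loose at all three. Add a dial (a, ā) for Xⱼ, loose only at the new entry and the new exit. Add four moves, none of them ticks: from the new entry to h, from h to the new exit, from h to the old entry, and from the old exit to h. The move from h to the old entry turns one token from a to ā.

No move enters the entry or leaves the exit.

**Lemma 3.1.** *Fix a parameter n. The points of a clock for F can be numbered 0,…,M, from the entry to the exit, and given times 0 = τ(0) ≤ ⋯ ≤ τ(M) = F(n), so that:*

1. *every move leads from a point i to a point j > i, with τ(j) > τ(i) if it is a tick;*
2. *for each i < M some move leads from i to i + 1, and τ(i+1) − τ(i) is 1 if this move is a tick and 0 otherwise.*

*Proof.* We use induction on the expression. The case 1 is immediate, and for a sum we concatenate the two lists.

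For Xⱼ·F₁, list the entry, then h with a = nⱼ, then the old points with a = nⱼ − 1, then h with a = nⱼ − 1, and so on. End with h with a = 0, followed by the exit. Give h the time (nⱼ − a)F₁(n), and the old point i the time (nⱼ − a − 1)F₁(n) + τ₁(i), where τ₁ is the old time function.

Consecutive points are joined as (2) requires. Of the new moves, only those from the entry and to the exit can skip points, and they skip forwards. ∎

To *meter* a clock by a counter c, let each tick optionally increment c, and add at each state a loop decrementing c. We also use a capped version, where c belongs to a pair (c, c̄) of constant sum and these operations are turns. Points become pairs (i, c). The *loss* of (i, c) is τ(i) − c.

**Lemma 3.2.** *Fix the parameter of a metered clock, and the cap if there is one. Then (i, c) ≼ (j, c′) if and only if i ≤ j and τ(i) − c ≤ τ(j) − c′.*

*Proof.* By Lemma 3.1(1), neither the index nor the loss ever decreases. Conversely, the moves of Lemma 3.1(2) lead from i to j through τ(j) − τ(i) ≥ c′ − c ticks. Use exactly the increments or decrements needed. The meter then stays between c and c′, so the cap is respected. ∎

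### 3.2. An undecidable sentence with six variables

The following sentence describes the six-element poset known as the chevron.

$$
\begin{aligned}
\chi \;=\; \exists u,u',v,v',t,m:\quad & u\preceq u'\preceq t\ \wedge\ v\preceq v'\preceq t\ \wedge\ u\preceq m\ \wedge\ v\preceq m\\
\wedge\ & u\not\preceq v'\ \wedge\ v\not\preceq u'\ \wedge\ u'\not\preceq m\ \wedge\ v'\not\preceq m\ \wedge\ m\not\preceq t .
\end{aligned}
$$

This sentence fails in ℚ². The atoms u ⋠ v′ and v ⋠ u′ cannot be witnessed by the same coordinate, since that coordinate would satisfy u > v′ ≥ v > u′ ≥ u. So we may assume u₁ > v′₁ and v₂ > u′₂. Then v′₁ < m₁ and u′₂ < m₂, which forces v′₂ > m₂ and u′₁ > m₁. Hence m ≤ t, a contradiction.

The net below first chooses n and some z ≤ G(n). It then enters a copy of the chevron, to which a clock for F has been added between u and v′. When z ≤ F(n), this clock destroys the chevron.

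*Construction.* The net N consists of a clock for G, a clock for F whose exit is called v′, and further states s, r, u, u′, v, t, m.

There is one extra pair of counters (c, c̄), which is loose at u′, v, t and m. The G-clock is metered by c̄, without a cap. The F-clock is metered by c, capped by the pair (c, c̄). The dials of each clock are loose at all states outside that clock.

The initial configuration is s(0). For each variable, one loop at s adds a token to the first counter of all its dials, and another loop undoes this. The remaining transitions have no effect on the counters:

$$
\begin{gathered}
s\to \mathrm{entry}(G),\quad \mathrm{exit}(G)\to r,\quad r\to u,\quad r\to v,\quad u\to\mathrm{entry}(F),\\
u\to u',\quad v\to v',\quad u'\to t,\quad v'\to t,\quad u\to m,\quad v\to m.
\end{gathered}
$$

Let N⁻ be N without the transition u → m. In both nets, the reachable points are the following.

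- The points at s. They are mutually reachable and lie below all others.
- For each n, the points of the G-clock with nonnegative loss and c = 0.
- For each n and each z ≤ G(n), a *cell* in which c + c̄ = z. It has one point at each of r, u, u′, v, t, m. In the F-clock, it has the points (i, c) with i < M and c ≤ min(z, τ(i)), and all exit points (M, c) with c ≤ z.

**Lemma 3.3.**

1. *If G(n) > F(n) for some n, then Reach(N) ⊨ χ.*
2. *Otherwise, Reach(N) is two-dimensional.*
3. *In either case, Reach(N⁻) is two-dimensional.*

*Proof.* For (1), take the cell with z = G(n). Interpret v′ as the exit point (M, z), and each other variable as the point of the same name. The point (M, z) is reachable from v, where the pair (c, c̄) is loose. It has negative loss, so it is not reachable from u. The other atoms can be read off the control graph.

For (2) and (3), we first embed a cell in ℚ². Send each point of the F-clock to (index, loss), and place the other points as follows.

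| point | image |
|---|---|
| r | (−2, −z−1) |
| u | (−2, −½) |
| u′ | (−1, F(n)+1) |
| v | (M−½, −z−1) |
| t | (M+1, F(n)+1) |
| m, in N | (M+2, −½) |
| m, in N⁻ | (M+2, −z−1) |

The six named points are ordered correctly by inspection, and the clock points by Lemma 3.2. It remains to compare the two groups. All losses lie in [−z, F(n)], so in the plane:

- every clock point is above r, below t and incomparable with u′;
- u is below exactly the clock points of nonnegative loss, and above none;
- v is below exactly the exit points, and above no clock point.

This agrees with ≼. Finally, m must be incomparable with every clock point. For N⁻ this always holds in the plane. For N it holds when no loss is negative, which is the case under (2) because z ≤ G(n) ≤ F(n).

Now fix n, and let M′ be the index of the exit of the G-clock. A point of that clock reaches the whole cell z if its loss is at most G(n) − z, and reaches no point of the cell otherwise. Cells are closed. Send the points of the G-clock to (index, loss), and represent the cell z by (M′ + 1 + z, G(n) − z). These representatives form an antichain and lie above the correct clock points.

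Substituting the cells for their representatives gives a two-dimensional poset. The whole order is the disjoint union of these posets over all n, with a least element added. ∎

**Theorem 3.4.** *It is Σ₁-complete to decide whether a Petri net N satisfies Reach(N) ⊨ χ. Moreover, no algorithm separates the nets satisfying χ from those whose reachability set is two-dimensional.*

*Proof.* Hardness and inseparability follow from Theorem 2.2 and Lemma 3.3, since χ fails in every two-dimensional set. For membership in Σ₁, enumerate six-tuples of markings and apply Theorem 2.1. ∎

The atom x ≼ y is equivalent to ∀w (y ≼ w ⇒ x ≼ w). Hence χ can also be written in the forward fragment of [DDMM12], which answers their Open problem 2 as well.

With one quantifier alternation, undecidability holds even within two-dimensional orders.

**Proposition 3.5.** *There is a fixed sentence ψ of FO(→\*) whose model checking is undecidable on Petri nets with a two-dimensional reachability set.*

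*Proof.* Let ≺ be the strict part of ≼. Call p a *parent* of x if p ≺ x and every w ≺ x satisfies w ≼ p. Let ψ say that some maximal element and some non-maximal element have a common parent.

In N⁻, the maximal points are the points t and m of the cells. The point t has no parent, because u′ and (M, 0) have no common upper bound strictly below t. The parent of m is v.

The non-maximal points strictly above v are the exit points (M, c). If c < z, then v is not a parent of (M, c), because (M, c+1) ≺ (M, c). If z ≤ F(n), then v is not a parent of (M, z), because u ≺ (M, z). If z > F(n), then every point strictly below (M, z) is ≼ v.

So Reach(N⁻) ⊨ ψ exactly when G(n) > F(n) for some n. We conclude by Lemma 3.3(3). ∎

### 3.3. Semilinear reachability sets and the graph of all markings

So far, the test z ≤ G(n) was enforced by the domain of the structure. When the domain is semilinear, the pattern must perform both tests. We use the sentence

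$$
\eta\;=\;\exists x_1,\dots,x_9,y_1,\dots,y_9:\ \bigwedge_{i\ne j}x_i\preceq y_j\ \wedge\ \bigwedge_i x_i\not\preceq y_i .
$$

*Construction.* The net W has *source* states α₁,…,α₉ and *sink* states β₁,…,β₉. It has an F-clock from αᵢ to βⱼ for all i and j, and a G-clock from αᵢ to βⱼ for all i ≠ j. All clocks are metered by the same uncapped counter c. Each has its own dials, which are loose outside it.

**Lemma 3.6.** *The set of valid configurations of W satisfies η if and only if G(n) > F(n) for some n.*

*Proof.* If G(n) > F(n), take xᵢ at αᵢ with c = 0 and yⱼ at βⱼ with c = G(n), all with parameter n.

Conversely, suppose that G ≤ F everywhere and that η has witnesses. Classify each index i by whether xᵢ is at a source and whether yᵢ is at a sink. Three indices, say 1, 2, 3, fall in the same class. Their six witnesses are connected by comparabilities, so they share a parameter n. Note that η makes x₁ and x₂ incomparable, and likewise y₁ and y₂. There are four cases.

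- *Sources and sinks.* A source with meter c reaches a sink with meter c′ exactly when c′ ≤ c + F(n). By symmetry, assume that the meter of x₁ is at least that of x₂. Then x₂ ≼ y₁ gives x₁ ≼ y₁.
- *Sources and non-sinks.* The state of y₃ is accessible from only one source. So x₁ and x₂ have the same state, and they are comparable.
- *Non-sources and sinks.* Symmetrically, y₁ and y₂ are comparable.
- *Non-sources and non-sinks.* All six points lie strictly inside one clock, so they embed in ℚ² by Lemma 3.2. Two of the three atoms xᵢ ⋠ yᵢ are witnessed by the same coordinate. That coordinate satisfies xᵢ > yᵢ ≥ xⱼ > yⱼ ≥ xᵢ.

Each case is contradictory. ∎

**Theorem 3.7.** *The following problems are undecidable:*

1. *given a Petri net N and a Presburger formula defining Reach(N), whether Reach(N) ⊨ η;*
2. *given a Petri net with d places, whether ℕᵈ ⊨ η.*

*Proof.* For (1), we force semilinearity by generating markings freely, an idea used in [DDMM12, Section 4.2]. Add to W an initial state s as in Section 3.2. Give it loops that increment and decrement c, and transitions without effect to all states. The reachability set is then the set of valid configurations, which is defined by linear equations. Points at s lie below all points, so they cannot be witnesses of η. Lemma 3.6 applies.

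For (2), we first eliminate the invalid configurations of W. For each variable, let O be the set of its dials. Replace their counters by counters p_S for S ⊆ O, and *read* the dial o as

$$
a_o=\sum_{S\ni o}p_S,\qquad \bar a_o=\sum_{S\not\ni o}p_S .
$$

Every reading is valid, and every valid configuration is a reading. Replace each turn of o by the transitions that move a token, in the corresponding direction, between p_S and p_{S∖{o}} for some S containing o. At every state, add loops that exchange a token on p_S and one on p_{S′} for a token on p_{S∩S′} and one on p_{S∪S′}, together with their inverses.

These exchanges preserve the reading. For incomparable S and S′, they increase the sum of |S|² over all tokens. So every configuration is mutually reachable with one whose tokens form a chain of sets. That chain is determined by the reading, since its j-th largest set is {o : a_o ≥ j}. Thus configurations with the same reading are mutually reachable. Since steps of W lift to the new net, the reading map preserves and reflects ≼.

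Now replace states by control places. For every pair of control tokens, on equal or distinct places, and for every place p, add two transitions. Both consume and restore the pair. One adds a token to p, and the other removes a further token from p.

Markings without a control token are isolated. Markings with at least two control tokens form a single isolated class of mutually reachable markings. Witnesses of η are connected and not all mutually reachable, so they have exactly one control token. Lemma 3.6 applies again. ∎

Adding a transition with no input and no output makes →⁺ coincide with →\*. Theorem 3.7(1) therefore settles both entries marked open in Table 1 of [DDMM12].

## 4. Grid-Free Reachability Orders

### 4.1. The grid theorem and its induction

**Theorem 4.1.** *Let Z be a closed, grid-free set of configurations of a net. For every semilinear X ⊆ Z, there is a bounded language L such that x ∈ X and x ≼ y imply x →_L y.*

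Call a relation R ⊆ ≼ *tame* if, for every semilinear X ⊆ Z, its restriction to sources in X is contained in some →_L. We must show that ≼ is tame.

The one-step relation is tame. Tameness is preserved by subsets and finite unions. It is also preserved by composition, because the image of X under →_L is again a semilinear subset of Z.

Fix k such that Γₖ does not occur in Z. We use lexicographic induction on (d, |T|). The cases d = 0 and T = ∅ are trivial, and isolated states can be discarded.

Suppose that the control graph is not strongly connected. Each component has fewer transitions, and its reachability relation is a restriction of ≼, so it is tame by induction. Every run consists of at most |Q| runs inside components, separated by single steps. Hence ≼ is tame. From now on, we assume that **the control graph is strongly connected**.

**Lemma 4.2.** *Let D be a proper subset of the configurations that is downward closed for the componentwise order. If D is closed under successors or under predecessors, then the restriction of ≼ to D is tame.*

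*Proof.* By Dickson's lemma, D is the union of its finitely many maximal ideals. We write an ideal as ↓p(a, ω_I), where the counters in I are arbitrary and the others are bounded by the vector a. Let N_I be the net with the counters in I erased. We first observe:

(∗) If ↓p(a, ω_I) ⊆ D, and p′(a′) and p(a) are mutually reachable in N_I, then ↓p′(a′, ω_I) ⊆ D.

Indeed, for large z ∈ ℕ^I, the configuration p′(a′, z) both reaches and is reached from a configuration of the form p(a, ·).

Let ↓p(a, ω_I) be a maximal ideal of D. Then |I| < d, since otherwise (∗) and strong connectivity would put every configuration in D.

Let b ≤ a. We claim that the mutual reachability class of p(b) in N_I is finite. Otherwise, by Dickson's lemma, it contains x and x + δ for some nonzero δ ≥ 0. By monotonicity, p(b + δ) is mutually reachable with x + δ, and hence with p(b). Then p(a + δ) is mutually reachable with p(a), and (∗) contradicts maximality.

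Take this finite class as the state set of a net with counters I. Any run between configurations that project into the class stays within it. So the reachability relation of the new net is a restriction of ≼. By induction, ≼ is tame on the *slice* {p(b, z) : z ∈ ℕ^I}.

The set D is a union of finitely many slices, and a run between two elements of D stays in D. Cut such a run at its last visit to a slice containing its first configuration, take one step, and repeat. No slice is used twice, so the run is a bounded composition of tame relations. ∎

The downward closure of a closed set is closed. If the downward closure of Z is proper, Lemma 4.2 therefore finishes the proof. So we also assume that **Z contains configurations with all counters arbitrarily large**.

### 4.2. The cone of cycles

Let v₁,…,vₛ be the effects of the simple cycles. Let Λ, K and V be the group, the rational cone and the rational vector space that they generate. Fix a cycle θ that uses every transition, and put w = Δ(θ). After rotation, θ can be started at any state.

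**Lemma 4.3.**

1. *There is g ∈ K ∩ Λ such that every vector of g + (K ∩ Λ) is the effect of a cycle through all states.*
2. *The cone K is either V or a half-space of V.*

*Proof.* (1) Inserting simple cycles into θ realises every vector of w + Σ ℕvᵢ. Each element of K ∩ Λ is an element of Σ ℕvᵢ plus one of the finitely many points of Λ ∩ Σ [0,1]vᵢ. For some h ∈ ℕ, all these points are integer combinations of the vᵢ with coefficients at least −h. Take g = w + h Σ vᵢ.

(2) Otherwise K has two distinct facets, given by linear forms φ₁ and φ₂ that are nonnegative on K. Neither facet contains the other, so there are e₁, e₂ ∈ K ∩ Λ with

φ₁(e₁) > 0 = φ₂(e₁) and φ₂(e₂) > 0 = φ₁(e₂).

For large n, the cycle effects uᵢ = g + neᵢ satisfy φ₁(u₁) > kφ₁(u₂) and φ₂(u₂) > kφ₂(u₁).

Take x ∈ Z with large counters, and consider the configurations x + iu₁ + ju₂ for 0 ≤ i, j < k. Firing the two cycles increases i or j. A run between two of these configurations that decreased i would follow a cycle on which φ₁ is negative, which is impossible. The same holds for j and φ₂. So Γₖ occurs in Z, a contradiction. ∎

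If K = V, put φ = 0 and C = 0. For the rest of this subsection, suppose that K = {v ∈ V : φ(v) ≥ 0}, where the linear form φ has integer coefficients and is nonzero on V.

Let h(p) be the least value of φ on the effect of a path from a fixed state to p. Define the *level* of a configuration by ℓ(p(z)) = φ(z) − h(p). Each transition raises the level by a fixed nonnegative integer, its *cost*. A cycle of effect v costs φ(v). Some transition has positive cost, so φ(w) ≥ 1.

The subnet of zero-cost transitions has fewer transitions. Its reachability relation is ≼ restricted to pairs of equal level. A grid for the subnet lies in a single level, so it would also be a grid for ≼. By induction and composition, we obtain:

(†) *For each m, reachability at cost at most m is tame. In particular, its restriction to a semilinear set of sources in Z is semilinear.*

The next lemma is the core of the proof. It shows that a large displacement within a level can be made at bounded cost. The idea is that a cheapest run of high cost, together with its translates by multiples of w, would form a grid. Translation requires a cheapest run that stays far from zero, and we obtain one by rescaling.

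**Lemma 4.4.** *There is an integer C ≥ max(1, φ(g)) with the following property. Let a, b, ξ, ξ′ ∈ ℕᵈ, where all entries of ξ and ξ′ are positive. Suppose that*

- *q(a + nξ) ∈ Z for all n ∈ ℕ;*
- *ξ′ − ξ ∈ V and φ(ξ′ − ξ) = 0;*
- *b − a ∈ Λ and φ(b − a) ≥ C.*

*Then q(a + nξ) ≼ q(b + nξ′) for some n.*

*Proof.* Let κ be the largest cost of a transition. Put m₀ = k(kφ(w) + κ) and C = m₀ + φ(g). Put v = ξ′ − ξ, and choose a rational λ₀ > 1 such that ξ + λ₀v has positive entries.

For a rational λ ∈ (0, λ₀], a *witness for λ* is a pair (i, u) ∈ ℕ × ℚᵈ such that, for infinitely many n,

$$
q(a+iw+n\xi)\ \preceq\ q(a+iw+n\xi+u+n\lambda v). \tag{1}
$$

All these runs cost φ(u), so φ(u) ∈ ℕ. Let c(λ) be the least such cost over all witnesses for λ.

*Step 1: witnesses exist.* Since v ∈ K, write v = Σ αⱼvⱼ with rational αⱼ ≥ 0. Given r ≥ 1 and a suitably divisible n, form a cycle from θ by inserting nλαⱼ/r copies of the j-th simple cycle, for each j. Its effect is w + nλv/r. We show that it can be fired r times from q(a + nξ).

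Let ε > 0 be the least entry of any vector on the segment from ξ to ξ + λ₀v. For fixed r, each round starts with all counters at least εn − O(1). During a round, they vary by at most An/r + O(1), where A is independent of n and r. Fix r > A/ε. The run then exists for all large suitable n, so (0, rw) is a witness.

*Step 2: rescaling.* Let 0 < μ < λ be rational. We claim that there is u′ ∈ Λ with φ(u′) = c(λ) such that, for infinitely many n, there is a run

$$
\rho_n:\quad q(a+n\xi)\ \preceq\ q(a+n\xi+u'+n\mu v), \tag{2}
$$

and the least counter value along ρₙ tends to infinity with n. In particular, c(μ) ≤ c(λ).

Take a cheapest witness (i, u) for λ. For large n, the source of (1) is reached from q(a + nξ) by θⁱ. These sources thus form a linear subset of Z. By (†), the large n satisfying (1) form a semilinear set. It is infinite, so it contains a progression n₀ + eℕ with e ≥ 1.

Put u′ = u + n₀λv. This is the effect of the run for n₀, so u′ ∈ Λ, and φ(u′) = φ(u). Let n = n₀ + ej, where j is such that n′ = ejλ/μ is an integer. The run (1) for n has effect u′ + n′μv. Translate it by (n′ − n)ξ − iw. All entries of this vector tend to infinity with j, because λ > μ. The translated run starts at q(a + n′ξ), which proves the claim.

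*Step 3: the cost is bounded.* The function c is nondecreasing and takes finitely many values. Choose rationals 1 < μ < λ ≤ λ₀ with c(μ) = c(λ), and call this value m. Suppose that m ≥ m₀, and consider the runs ρₙ of (2).

Let y₀ be the source of ρₙ. Let y_{j+1} be the first configuration on ρₙ whose level is at least ℓ(yⱼ) + kφ(w). Each such gap is at most kφ(w) + κ, so y₀,…,y_{k−1} exist. Put

x_{ij} = yⱼ + iw for 0 ≤ i, j < k.

For large n, the counters along ρₙ are large. Firing θ then gives x_{ij} ≼ x_{i+1,j}, and translating ρₙ gives x_{ij} ≼ x_{i,j+1}. In particular, all x_{ij} lie in Z. If j > j′, then ℓ(x_{ij}) > ℓ(x_{i′j′}), so x_{ij} ⋠ x_{i′j′}.

Since Γₖ does not occur, we must have x_{ij} ≼ x_{i′j′} for some i > i′ and some j, j′. One pair (i, i′) serves for infinitely many n. Translate the part of ρₙ before yⱼ by iw, and the part after y_{j′} by i′w. This gives

$$
q(a+iw+n\xi)\ \preceq\ x_{ij}\ \preceq\ x_{i'j'}\ \preceq\ q(a+i'w+n\xi+u'+n\mu v).
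$$

Hence (i, u′ − (i − i′)w) is a witness for μ of cost m − (i − i′)φ(w) < c(μ). This contradiction shows that m < m₀.

*Step 4: conclusion.* Apply Step 2 to the pair 1 < λ. For some u′ ∈ Λ with φ(u′) < m₀, and for infinitely many n, we get q(a + nξ) ≼ q(a + u′ + nξ′). The vector b − a − u′ lies in Λ, and its φ-value is at least φ(g). By Lemma 4.3(1), it is the effect of a cycle at q. For large n this cycle can be fired, and it leads to q(b + nξ′). ∎

### 4.3. From large configurations to all configurations

We now treat the two cases of Lemma 4.3(2) together.

**Lemma 4.5.** *Let Y ⊆ Z be a semilinear set of configurations with state q. There are B ∈ ℕ and a bounded language L such that q(z) →_L q(z′) whenever*

q(z) ∈ Y, z, z′ ≥ B**1**, z′ − z ∈ Λ, and φ(z′ − z) ≥ C.

*Proof.* By Gordan's lemma, the monoid

H = {(e, e′) ∈ ℕᵈ × ℕᵈ : e′ − e ∈ K ∩ Λ}

is finitely generated. If K = V, call every generator a *block*. Otherwise, a block is C times a generator (e, e′) with φ(e′ − e) > 0.

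By Lemma 4.3(1), for each block (e, e′) there is a cycle γ at q with effect e′ − e. Let L₁ be the concatenation of the languages γ\*. Take B large enough that all these cycles can be fired from q(B**1**).

Given z and z′ as in the statement, write (z − B**1**, z′ − B**1**) as a sum of generators. Suppose that we set aside some blocks from this sum, with total (e, e′), and put z″ = z′ − e′ + e. Then q(z″) →_{L₁} q(z′). Indeed, we can exchange the blocks one at a time, and the vector before each exchange is at least B**1**.

If K = V, set aside everything. Then z″ = z and we are done.

Otherwise, set aside blocks for as long as φ(z″ − z) ≥ C can be maintained. At the end, either no block is left or removing one more would bring this value below C. In both cases, φ(z″ − z) ≤ C′ for a constant C′ independent of z, z′ and B. By (†), it remains to show that q(z) ≼ q(z″) when B is large.

By (†), the following set is semilinear:

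E = {(z, z″) : q(z) ∈ Y, z″ − z ∈ Λ, C ≤ φ(z″ − z) ≤ C′, q(z) ⋠ q(z″)}.

Suppose that E has elements with all entries arbitrarily large. Then one of its linear components has a base (a, b) and a sum of periods (ξ, ξ′) with all entries positive. Every pair (a + nξ, b + nξ′) lies in E. This forces ξ′ − ξ ∈ Λ and φ(ξ′ − ξ) = 0, contradicting Lemma 4.4. So for large B, no pair with z, z″ ≥ B**1** lies in E. ∎

*Proof of Theorem 4.1.* We may assume that X is linear, with state q and base a. We use induction on its number of periods. Let I be the set of counters on which some period is nonzero.

If the configurations reachable from X have a proper downward closure, Lemma 4.2 applies. Otherwise, some cycle σ leads from an element of X to a configuration at least q(a + **1**). Outside I, all elements of X agree with a, so Δ(σ) is positive there. Let Y be the image of X under σ\*, and take B and L from Lemma 4.5.

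Let X′ consist of the elements of X obtained by using every period at least n₀ times. For n₀ large enough, σ^B can be fired from every x ∈ X′, and it leads to some q(z) ∈ Y with z ≥ B**1**. The rest of X is covered by finitely many linear subsets of X with fewer periods. It thus suffices to treat pairs x ≼ y with x ∈ X′.

Let U be the set of configurations reachable from some q(z′) with z′ ≥ B**1**. It is nonempty, closed and upward closed. If y ∉ U, then x ∉ U. Lemma 4.2, applied to the complement of U, covers all such pairs.

For each of the finitely many minimal elements of U, fix a path witnessing its membership. By monotonicity, every y ∈ U is reached by one of these paths π from some q(z′) with z′ ≥ B**1**. If ρ is a path from x to y, then

z′ − z = Δ(ρ) − Δ(π) − BΔ(σ).

This vector lies in Λ, because a single return path closes both ρ and π into cycles.

If φ(z′ − z) ≥ C, then y is reached from x by a word of σ\* L π\*. Otherwise K is a half-space, and

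ℓ(y) − ℓ(x) < cost(σ^B) + C + cost(π).

These remaining pairs have bounded cost, so (†) covers them. ∎

### 4.4. Consequences for model checking

**Corollary 4.6.** *Let N be a Petri net with d places, and let Z be Reach(N) or ℕᵈ. There is a procedure that, given N, halts whenever Z is grid-free. Whenever it halts, it outputs Presburger formulae for Z and for ≼ on Z.*

*Proof.* Enumerate the bounded languages L. For Z = Reach(N), let X be the image of the initial marking under →_L. For Z = ℕᵈ, let X = ℕᵈ. Test the Presburger sentence

∀x ∈ X ∀y, y′ (x →_L y ∧ y → y′ ⇒ x →_L y′).

If it holds, then →_L agrees with ≼ for sources in X, and X = Z.

Suppose that Z is grid-free. Then Z is semilinear: for Reach(N), apply Theorem 4.1 to the initial marking. Applying the theorem to Z itself yields a language that passes the test. ∎

The hypothesis cannot be weakened by excluding a poset of higher dimension. For F = G = X₁², the net of Section 3.2 has a two-dimensional reachability set. This set is not semilinear, because its cells are indexed by the pairs (n, z) with z ≤ n². Hence *the finite posets that occur in every non-semilinear reachability set are exactly the two-dimensional ones*.

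**Theorem 4.7.** *On both Reach(N) and ℕᵈ, model checking is decidable for:*

1. *the existential sentences of FO(→\*) that hold in some finite two-dimensional poset;*
2. *all existential sentences of FO(→\*) with at most five variables.*

*Proof.* (1) Run two procedures in parallel. The first searches for witnesses of the sentence, using Theorem 2.1. The second runs the procedure of Corollary 4.6 and then evaluates the sentence in Presburger arithmetic. If the sentence is true, the first halts. If it is false, some two-dimensional poset does not occur. The domain is then grid-free, and the second halts.

(2) Check whether the sentence holds in some preorder with at most five elements. If not, it fails in every net. If so, it also holds in the quotient poset, because it does not use equality. That poset is two-dimensional by Theorem 2.3, so (1) applies. ∎

For example, one can decide whether the poset of mutual reachability classes of Reach(N) is total, has width at most k, is an interval order, or is series-parallel (that is, N-free). Each property forbids one two-dimensional poset. By Theorem 3.4, one cannot decide whether it is two-dimensional.

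**Theorem 4.8.** *Let 𝒞 be a class of finite posets closed under isomorphism. Consider model checking of FO(→\*) on Reach(N), under the promise that every finite poset occurring in Reach(N) belongs to 𝒞. This problem is decidable if and only if 𝒞 omits some two-dimensional poset.*

*Proof.* If 𝒞 omits such a poset, then Reach(N) is grid-free, and Corollary 4.6 reduces the problem to Presburger arithmetic. This reduction also allows →, equality and semilinear predicates. Otherwise, all nets of Proposition 3.5 satisfy the promise. ∎

## 5. Concluding Remarks

Table 1 collects the results. Each undecidability entry holds for a fixed sentence.

| Sentences of FO(→\*) | Reach(N) | Given semilinear Reach(N) | All markings |
|---|---|---|---|
| existential, at most 5 variables | decidable (4.7) | decidable (4.7) | decidable (4.7) |
| existential, true in a finite two-dimensional poset | decidable (4.7) | decidable (4.7) | decidable (4.7) |
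| existential, 6 variables | undecidable (3.4) | open | open |
| existential, 18 variables | undecidable (3.4) | undecidable (3.7) | undecidable (3.7) |
| arbitrary, on a grid-free domain | decidable (4.6) | decidable (4.6) | decidable (4.6) |

*Table 1. Summary.*

Three questions remain. First, occurrence in Reach(N) is decidable for every two-dimensional poset and undecidable for the chevron. We do not know whether it is undecidable for every poset of dimension at least three. Second, in the last two columns of the table, the least undecidable number of variables lies between six and eighteen. Third, the procedure of Corollary 4.6 is an enumeration, and we have not bounded its running time.

## References

[DDMM12] P. Darondeau, S. Demri, R. Meyer and C. Morvan. Petri net reachability graphs: decidability status of first-order properties. *Logical Methods in Computer Science* 8(4:9), 2012.

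[GRE23] R. Guttenberg, M. Raskin and J. Esparza. Geometry of reachability sets of vector addition systems. *CONCUR*, 2023. arXiv:2211.02889.

[GS66] S. Ginsburg and E. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16, 1966.

[Hac76] M. Hack. The equality problem for vector addition systems is undecidable. *Theoretical Computer Science* 2, 1976.

[Hau90] D. Hauschildt. *Semilinearity of the Reachability Set is Decidable for Petri Nets*. PhD thesis, University of Hamburg, 1990.

[JL] P. Jančar and J. Leroux. On the home-space problem for Petri nets and its Ackermannian complexity. arXiv:2207.02697.

[Kos82] S. R. Kosaraju. Decidability of reachability in vector addition systems. *STOC*, 1982.

[Ler13] J. Leroux. Presburger vector addition systems. *LICS*, 2013.

[LS05] J. Leroux and G. Sutre. Flat counter automata almost everywhere! *ATVA*, 2005.

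[Mat93] Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[May84] E. W. Mayr. An algorithm for the general Petri net reachability problem. *SIAM Journal on Computing* 13, 1984.

[Tro92] W. T. Trotter. *Combinatorics and Partially Ordered Sets: Dimension Theory*. Johns Hopkins University Press, 1992.
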